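\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Locate}{\mathsf{Locate}}
\newcommand{\hg}{\widehat{\nabla}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recursive Random Subspace Langevin Monte Carlo:\\ almost linearly many function evaluations per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a density $p\propto e^{-f}$ on $\RR^d$, with $f$ smooth and $\mu$-strongly convex, when only values of $f$ are available. A gradient then costs $d$ finite differences. For badly conditioned targets, the best known samplers spend about $d^2$ evaluations on each sample, even after the target has been put in isotropic position.

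We show that methods built on full gradients cannot do better. To draw $N$ samples, each within relative entropy $\delta d$ of $p$, they need $\widetilde\Omega(Nd)$ gradients. This already holds for a polynomial condition number and an inverse polylogarithmic $\delta$.

We then give a Langevin method that uses $d^{1+o(1)}\delta^{-O(1)}$ \emph{function evaluations} per sample, after a one-time preprocessing with $d^{2+o(1)}\delta^{-O(1)}$ evaluations, for every condition number up to $\exp(d^{o(1)})$. Each implicit Langevin step is computed by a recursion through nested random subspaces. In the regime of the lower bound, the cost per sample is optimal up to a factor $d^{o(1)}$, and one function value is essentially as useful as a whole gradient. The guarantee implies $W_2^2\le 2\delta d/\mu$. It is not a total variation guarantee.
\end{abstract}

\section{Introduction}

Drawing samples from a given density is the main computational step of Bayesian inference. In inverse problems it is also the most expensive one, because every evaluation of the density requires solving a forward model.

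Consider $p\propto e^{-f}$ on $\RR^d$, where $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. One sample is seldom enough, so we ask for the cost of a list of $N$ samples.

Much is known when gradients are available. Overdamped and underdamped Langevin Monte Carlo (LMC) have non-asymptotic guarantees~\cite{DK,CCBJ,SL}. From a warm start, $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients give a highly accurate sample~\cite{CCLZ,YGC}. For $\kappa=2$ the number of gradients needed is $d^{o(1)}$~\cite{OAI}, though not polylogarithmic~\cite{ZS}. Gaussian targets show that a single sample can require $\widetilde\Omega(\min\{\sqrt\kappa,d\})$ gradients~\cite{CDLLN}.

If gradients must be assembled from finite differences, all these counts are multiplied by $d$. Ding and Li~\cite{DL} asked whether this factor can be saved, by letting one random directional derivative do the work of a gradient. They showed that the plain substitution fails, and that a variance reduced one, RCAD, improves the dependence on $d$. See also~\cite{DLLW}. The saving is partial: their analysis needs a step size $O(1/(\kappa d))$, so its iteration bound is at least $d\kappa^2$.

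Other samplers avoid gradients altogether. Random walk Metropolis, the Gibbs sampler and In-and-Out cost $\widetilde O(d\kappa)$~\cite{ALPW,ALZ,KV26}. One can also remove $\kappa$ by first computing an affine map that makes $p$ nearly isotropic~\cite{KLS,KV25,LPST}. A sample then costs $\widetilde O(d^2)$ evaluations from a warm start~\cite{KV26}. We know of no general bound per sample below $d\min\{\sqrt\kappa,d\}$, even at low accuracy and with polynomial preprocessing.

\subsection{Contribution}

We show that, for badly conditioned targets, essentially the whole factor $d$ can be saved. We ask that each sample have a law $q$ with $\KL(q\|p)\le\delta d$.

The first result is negative. Any algorithm needs $\widetilde\Omega(Nd)$ queries to $(f,\nabla f)$ to produce $N$ such samples (Theorem~\ref{thm:lower}). Preconditioning, stored gradients and ensembles are all covered. Gaussian examples cannot give this bound, since $d$ gradients determine a centered Gaussian.

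We then introduce Recursive Random Subspace LMC (RRS-LMC). For a nearly isotropic target it uses $d^{1+o(1)}\delta^{-3}$ function evaluations per sample (Theorem~\ref{thm:iso}). With no information on the shape of the target, it draws $N$ samples with
\[
(d+N)\,d^{1+o(1)}\,\delta^{-O(1)}
\]
function evaluations in total (Theorem~\ref{thm:main}). Both bounds hold whenever $\log\kappa=d^{o(1)}$.

Table~\ref{tab} compares these bounds with earlier ones. The methods marked ``high'' reach small total variation distance with polylogarithmic dependence on the error, and RRS-LMC does not. Theorem~\ref{thm:iso} is below $d^2$ as long as $\delta\ge d^{-a}$ for a fixed $a<1/3$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Evaluations of $f$ per sample & Accuracy\\ \hline
RCAD-U-LMC~\cite{DL} & $\widetilde O(d\kappa^2)$ & low\\ \hline
Random walk Metropolis, Gibbs~\cite{ALPW,ALZ} & $\widetilde O(d\kappa)$ & high\\ \hline
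Accelerated samplers, warm start~\cite{CCLZ,YGC} & $\widetilde O(d^{5/4}\kappa^{1/2})$ & high\\ \hline
In-and-Out, isotropic, warm start~\cite{KV26} & $\widetilde O(d^2)$ & high\\ \hline
Any full-gradient method, large polynomial $\kappa$ & $\widetilde\Omega(d^2)$ & low\\ \hline
RRS-LMC & $d^{1+o(1)}$ & low\\ \hline
\end{tabular}
\caption{Cost per sample, excluding preprocessing in the upper bounds. A gradient counts as $d$ evaluations. ``Low'' means $W_2^2=O(\delta d/\mu)$ in the first row and the stronger $\KL\le\delta d$ in the last two, with $\delta$ inverse polylogarithmic.}
\label{tab}
\end{table}

The main new tool is a derivative-free solver for the proximal step (Theorem~\ref{thm:prox}). Its cost is essentially the \emph{sum} of the dimension and the number of subgradient steps, whereas two-point and random subspace methods pay their product~\cite{DJWW,NPT}.

The closest earlier ideas are dual random projection~\cite{ZMJYZ} and the iterative Hessian sketch~\cite{PW}. These recover a solution from sketched problems, the latter with errors governed by Gaussian widths. We combine such a sketch with the extragradient correction of~\cite{SS} and the recursive regularization of~\cite{AZ}. The combination reduces the problem to smaller copies of itself, so it can be iterated. The analysis of the Langevin iteration follows~\cite{Ber,DMM}, and the width bound in isotropic position comes from a theorem of Bizeul and Klartag~\cite{BK}.

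\subsection{Organization}
Section~\ref{sec:ing} collects the known results that we use, and Section~\ref{sec:not} fixes notation. The lower bound is stated in Section~\ref{sec:neg}. Section~\ref{sec:pos} contains the algorithm and the upper bounds. The appendices contain the proofs.

\section{Essential ingredients}\label{sec:ing}

Throughout, $\xi$ is a standard Gaussian vector, $C,c>0$ are absolute constants that may change between lines, and $\|\cdot\|$ is the operator norm. We write $\Ent$ for differential entropy, or for Shannon entropy if the variable is discrete.

\subsection{Random subspaces}
For $s\le n$, an \emph{$s$-sketch} is a matrix $S=\sqrt{n/s}\,U$, where $U$ is a uniformly random $n\times s$ matrix with orthonormal columns. Thus $\EE SS^\top=I$. The function $z\mapsto F(x+Sz)$ has gradient $S^\top\nabla F(x+Sz)$, which costs $s$ finite differences. For $s=1$, $SS^\top\nabla F$ is the random coordinate estimator in a random basis.

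We need a sketch to detect all large vectors of a given set at once. This follows from the matrix deviation inequality~\cite{LMPV}. If $\Gamma$ is an $n\times s$ standard Gaussian matrix and $\cD\subset\RR^n$ is bounded and symmetric, then with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:dev}
\sup_{\Delta\in\cD}\big||\Gamma^\top\Delta|-\sqrt s\,|\Delta|\big|\le C\Big(\EE\sup_{\Delta\in\cD}\ip{\Delta}{\xi}+u\sup_{\Delta\in\cD}|\Delta|\Big).
\end{equation}

\subsection{Proximal Langevin Monte Carlo}
The \emph{proximal point} of $(F,y,\lambda)$ is the minimizer of $F(x)+|x-y|^2/(2\lambda)$. The \emph{residual} of a point $x$ is $\nabla F(x)+(x-y)/\lambda$. Proximal LMC alternates proximal steps with Gaussian noise.

Two facts describe the effect of the noise. Let $X,Y$ have finite second moments, let $Y$ have finite entropy, and let $X_h=X+\sqrt{2h}\,\xi$ with $\xi$ independent of $X$. Then
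\begin{align}
W_2^2(X_h,Y)&\le W_2^2(X,Y)+2h\big(\Ent(X_h)-\Ent(Y)\big),\label{eq:evi}\\
\Ent(Y)&\le\Ent(X_h)+\sqrt{n/(2h)}\;W_2(X_h,Y),\label{eq:hwi}
\end{align}
where $n$ is the dimension and $W_2$ is the Wasserstein distance between the laws. The first is the evolution variational inequality of the heat flow, see~\cite{DMM}. The second is the HWI inequality~\cite{OV}, together with the bound $n/(2h)$ on the Fisher information of $X_h$.

\subsection{Gaussian comparison}
If $\Psi$ is convex and $AA^\top\preceq A'A'^\top$, Jensen's inequality gives
\begin{equation}\label{eq:cmp}
\EE\Psi(A\xi)\le\EE\Psi(A'\xi).
\end{equation}
A much deeper comparison is~\cite[Corollary 1.6]{BK}. If $X$ is log-concave in $\RR^d$, $d\ge2$, with mean zero and identity covariance, and $H:\RR^d\to[0,\infty)$ is convex and positively homogeneous, then
\begin{equation}\label{eq:BK}
\EE H(\xi)\le C\log d\cdot\EE H(X).
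\end{equation}

\section{Notations}\label{sec:not}

\subsection{Assumption}
\begin{assum}\label{as}
The function $f:\RR^d\to\RR$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The constants $\mu,L$ are known, and $f(0)=\min f=0$.
\end{assum}
In the proofs we rescale so that $\mu=1$ and $L=\kappa$. Since $|x|^2/2\le f(x)\le\ip{x}{\nabla f(x)}$, integration by parts gives
\begin{equation}\label{eq:mom}
\tfrac12\EE_p|x|^2\le\EE_pf\le d.
\end{equation}

Cost means the expected number of evaluations of $f$. Our algorithms also use only polynomially many real arithmetic operations. Put $\Lambda=\log(16\kappa d)$. The notation $\widehat O$ hides a factor
\[
\Lambda^{O(1)}\exp\big(O(\sqrt{\log d\,\log\Lambda})\big).
\]
This factor is at most $d^{\,a}\Lambda^{O(1/a)}$ for every $a\in(0,1)$, and it is $d^{o(1)}$ if $\log\kappa=d^{o(1)}$.

\subsection{Relative entropy and Wasserstein distance}
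Our accuracy requirement is $\KL(q\|p)\le\delta d$, that is, relative entropy $\delta$ per coordinate. It is invariant under affine maps. By Talagrand's inequality~\cite{OV} it implies
\[
W_2(q,p)\le\sqrt{2\delta}\,\sqrt{d/\mu},
\]
which is the scale-free Wasserstein criterion of~\cite{SL}. The free energy of a random vector, or of its law, is $\cE_F(X)=\EE F(X)-\Ent(X)$. It is convex under mixing of laws.

\subsection{Width and truncation}
For a differentiable convex $F$, let $\cD(F)$ be the set of all differences $\nabla F(x)-\nabla F(x')$. Define the \emph{width} $w(F)$ by
\[
w(F)^2=1+\EE\sup_{\Delta\in\cD(F)}\ip{\Delta}{\xi}^2 .
\]
Put $H(v)=\sup_x\ip{\nabla F(x)}{v}$, so that $F(x+v)\le F(x)+H(v)$. Then
\begin{equation}\label{eq:w}
\sup_{\Delta\in\cD(F)}|\Delta|\le w(F),\qquad \EE F(x+\sigma\xi)\le F(x)+\sigma w(F),\qquad w(F)\le1+C\,\EE H(\xi).
\end{equation}
The first two bounds follow from the definition and the mean value theorem. The third is the equivalence of Gaussian moments for the seminorm $H(v)+H(-v)$. If $F$ attains its minimum, then $H\ge0$ and $F$ is $w(F)$-Lipschitz.

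The function $f$ itself has infinite width, so we truncate its slopes. A \emph{frame} is a pair $(b,Q)$, with $b\in\RR^d$ and $Q$ an invertible matrix. In that frame the potential is $\bar f(x)=f(b+Qx)$, the target is $\bar p\propto e^{-\bar f}$, and $\cE_*=-\log\int e^{-\bar f}$. For a level $B\ge\max\{2d,\bar f(0)\}$, define
\begin{equation}\label{eq:F}
F(x)=\min_{t\ge1}\varphi_x(t),\qquad \varphi_x(t)=t\bar f(x/t)+(t-1)B.
\end{equation}
Let $K(x)$ be the least integer $k\ge0$ minimizing $\varphi_x(1+k/B)$, and put $\Pi(x)=x/(1+K(x)/B)$. Both $F$ and $\Pi$ are computed by one-dimensional searches. The map $\Pi$ turns samples for $F$ into samples for $\bar f$ (Lemma~\ref{lem:trunc}).

\section{Sampling with full gradients, a negative result}\label{sec:neg}

When many samples are drawn, one may hope that gradients computed for the early samples make the later ones cheap. The next theorem rules this out.

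\begin{theorem}\label{thm:lower}
Let $d\ge C$, $\log(Nd)\le d^{1/4}$ and $\delta\le c/\log^2(Nd)$. There is $\kappa=(Nd)^{O(1)}$ with the following property. Suppose that a randomized algorithm with access to $(f,\nabla f)$ outputs $N$ points. Suppose also that, for every $f$ satisfying Assumption~\ref{as} with this $\kappa$, their joint law $\mathcal Q$, conditioned on some event of probability at least $1/2$, satisfies $\KL(\mathcal Q\|p^{\otimes N})\le\delta Nd$. Then for some such $f$ the expected number of queries is at least
\[
c\,Nd/\log^3(Nd).
\]
\end{theorem}

Appendix~\ref{app:lower} gives the proof. By convexity of relative entropy, the hypothesis holds if a preprocessing stage succeeds with probability $1/2$ and the samples are then independent with $\KL\le\delta d$ each.

A method that spends $d$ finite differences on every query therefore needs $\widetilde\Omega(d^2)$ evaluations per sample. Since a value query is weaker than a first-order query, every method needs $\widetilde\Omega(d)$.

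\section{Recursive random subspaces in LMC, two positive results}\label{sec:pos}

The hard targets of Theorem~\ref{thm:lower} look like polytopes with many facets. A typical gradient shows the normal of one facet, while a long step needs an average of about $d$ normals. Computing these normals one by one costs $d^2$.

However, a smooth convex function takes averaged slopes near the ridges where many facets meet. If we can find such a point cheaply, a single gradient there gives the average. The point can be found inside a small random subspace, and finding it is a problem of the same kind in a lower dimension.

\subsection{Algorithm}

Algorithm~\ref{alg:solve} computes the proximal step. $\Locate$ finds a point close to the proximal point. $\Solve$ calls it at geometrically decreasing scales to find a point with a small residual. This is the only place where the number of finite differences depends on the smoothness, and the dependence is logarithmic.

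Suppose that the outermost call has dimension $n$, smoothness $L$ and step $\lambda$. Given an accuracy parameter $m\ge2$ and a depth $\ell$, all levels use
\[
A=\lceil m^{1/\ell}\rceil,\quad J=\lceil\log_2(2+n\lambda L)\rceil,\quad \theta=\frac{c}{AJ^2},\quad T=\Big\lceil\frac2\theta\log\frac{A^\ell}{\theta}\Big\rceil .
\]
The symbol $\hg$ denotes a finite difference gradient with Euclidean error at most $\tau$, where $\tau^2\le\theta A^{-\ell}$.

\begin{algorithm}[ht]
\caption{\textbf{Recursive random subspace proximal step}}\label{alg:solve}
\begin{algorithmic}
\State $\Solve_0(F,y,\lambda)$: return $y-\lambda\hg F(y)$.
\Statex
\State $\Solve_j(F,y,\lambda)$, for $j\ge1$:
\State\quad Set $y_0=y$.
\State\quad For $k=0,\dots,J$, set $x_k=\Locate_j(F,y_k,2^{-k}\lambda)$ and $y_{k+1}=(y_k+x_k)/2$.
\State\quad Return $x_J$.
\Statex
\State $\Locate_j(F,y,\lambda)$, for $F$ defined on $\RR^n$:
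\State\quad Set $s=\min\{n,A^{j-1}\}$, $\gamma=8\theta\lambda/(1-\theta)$ and $g=\hg F(y)$. Repeat $T$ times:
\State\qquad 1. Set $x=y-\lambda g$ and draw a fresh $s$-sketch $S$.
\State\qquad 2. Set $z=\Solve_{j-1}\big(F(x+S\,\cdot\,),\ \gamma S^\top g,\ \gamma\big)$.
\State\qquad 3. Replace $g$ by $(1-\theta)g+\theta\,\hg F(x+Sz)$.
\State\quad Return $y-\lambda g$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lmc} is the sampler. It is overdamped LMC with the gradient taken at the point returned by $\Solve$. Here we also require $\tau\le h/M$.

\begin{algorithm}[ht]
\caption{\textbf{Recursive Random Subspace LMC (RRS-LMC)}}\label{alg:lmc}
\begin{algorithmic}
\State \textbf{Preparation:} a frame $(b,Q)$ and a level $B$, which define $F$ by~\eqref{eq:F}; a bound $\bar w\ge\max\{w(F),d\}$; a starting point $y^0$; a step $h\le1$; a number of steps $M$.
\State \textbf{Run: For} $k=0,\dots,M-1$
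\State\quad 1. Set $x^k=\Solve_\ell(F,y^k,h)$, with $m=4\bar w^2/d$ and $\ell=\lceil\sqrt{\log m/\log\Lambda}\,\rceil$.
\State\quad 2. Set $y^{k+1}=y^k-h\hg F(x^k)+\sqrt{2h}\,\xi^k$, with a fresh standard Gaussian $\xi^k$.
\State \textbf{Output:} $b+Q\,\Pi(X)$, where $X=x^k+\sqrt{2h}\,\xi^k$ and $k$ is uniform in $\{0,\dots,M-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and numerical cost analysis}

Both sampling results rest on the following bound, proved in Appendix~\ref{app:prox}.

\begin{theorem}\label{thm:prox}
Let $F:\RR^n\to\RR$ be convex, with an $L$-Lipschitz gradient and $w(F)<\infty$. Let $m\ge2$, $\lambda>0$, $\Lambda_0=\log(16mn(1+\lambda L))$ and $1\le\ell\le\Lambda_0$. For every $y$, the point $x=\Solve_\ell(F,y,\lambda)$ satisfies
\[
\EE\,\big|\nabla F(x)+(x-y)/\lambda\big|^2\le 4w(F)^2/m ,
\]
and it is computed with at most $(n+m)\,m^{1/\ell}(C\Lambda_0)^{4\ell}$ finite differences of $F$.
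\end{theorem}

For example, a smoothed maximum of polynomially many affine functions with slopes of norm at most one has width $O(\sqrt{\log n})$. For polynomial $\lambda L$ and $1/\epsilon$, residual $\epsilon$ then costs $(n+\epsilon^{-2})^{1+o(1)}$ evaluations.

In all our applications $n=d$, $m\le(d\Lambda)^{O(1)}$ and $\Lambda_0=O(\Lambda)$. With the depth used in Algorithm~\ref{alg:lmc}, the count is then $\widehat O(d+m)$.

\subsubsection{Convergence for nearly isotropic targets}

\begin{theorem}\label{thm:iso}
There is an absolute constant $c_0>0$ such that the following holds. Let $f$ satisfy Assumption~\ref{as} and let $C/d\le\delta\le1$. Suppose that, in a known frame, $\bar p$ has covariance between $I/2$ and $2I$ and mean of norm at most $c_0$. Run Algorithm~\ref{alg:lmc} with
\[
B=2d,\quad \bar w=Cd\log d,\quad y^0=0,\quad h=c\,\delta^2/\log^2d,\quad M=\lceil C/(h\delta)\rceil .
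\]
Its output law satisfies $\KL(q\|p)\le\delta d$, and its cost is $\widehat O(d\,\delta^{-3})$.
\end{theorem}

The proof is in Appendix~\ref{app:iso}. Such a frame can be computed once, with a number of evaluations polynomial in $d$ and $\Lambda$~\cite{KV25}.

\subsubsection{Convergence for general targets}

A weaker kind of frame is enough for RRS-LMC, and Algorithm~\ref{alg:solve} lets us find one at almost quadratic cost.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{as} and let $C/d\le\delta\le1$. There is a preprocessing algorithm of cost $\widehat O(d^2\delta^{-O(1)})$ that, with probability at least $9/10$, returns inputs for which Algorithm~\ref{alg:lmc} has cost $\widehat O(d\,\delta^{-O(1)})$ and output law satisfying
\[
\KL(q\|p)\le\delta d,\qquad\text{and hence}\qquad W_2^2(q,p)\le2\delta d/\mu .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Given the preprocessing, repeated runs produce independent samples.

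Take $d\le N\le d^{O(1)}$, with $\kappa$ as in Theorem~\ref{thm:lower} and $\delta=c/\log^2(Nd)$. Theorems~\ref{thm:lower} and~\ref{thm:main} then show that the query complexity of drawing $N$ samples is $Nd^{1+o(1)}$, whether a query returns one value or a full gradient.

\section{Conclusion and future work}

For badly conditioned targets and low accuracy, the number of function evaluations per sample is $d^{1+o(1)}$, against $\widetilde\Omega(d^2)$ for every full-gradient method. This is essentially the full saving that Ding and Li sought from random directions. It is obtained by using the directions to choose where gradients are evaluated.

Three questions remain. 1. The cost is polynomial in $1/\delta$. We do not know whether small total variation distance can be reached with $d^{2-c}$ evaluations per sample. 2. The factor hidden in $\widehat O$ is large, and we make no claim about practical performance. It would be useful to make this factor polylogarithmic. 3. The method takes finite differences along arbitrary directions. It does not cover an oracle that only returns partial derivatives in one fixed basis.

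\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically. \emph{NeurIPS}, 2018.
\bibitem{ALPW} C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{ALZ} F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\bibitem{Ber} E. Bernton. Langevin Monte Carlo and JKO splitting. \emph{COLT}, 2018.
\bibitem{BK} P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
\bibitem{Cha} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2014.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. Preprint, 2026.
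\bibitem{CCBJ} X. Cheng, N. Chatterji, P. Bartlett, M. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. \emph{COLT}, 2018.
\bibitem{CDLLN} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM} 71, 2024.
\bibitem{DK} A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.} 129, 2019.
\bibitem{DL} Z. Ding, Q. Li. Variance reduction for random coordinate descent-Langevin Monte Carlo. \emph{NeurIPS}, 2020. arXiv:2006.06068.
\bibitem{DLLW} Z. Ding, Q. Li, J. Lu, S. J. Wright. Random coordinate Langevin Monte Carlo. \emph{COLT}, 2021.
\bibitem{DJWW} J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. arXiv:1312.2139.
\bibitem{DMM} A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{JMLR} 20, 2019.
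\bibitem{Gil} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures Algorithms} 11, 1997.
\bibitem{KV25} Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. \emph{STOC}, 2025.
\bibitem{KV26} Y. Kook, S. Vempala. A unified complexity bound for logconcave sampling. arXiv:2606.12694.
\bibitem{LSV} Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. \emph{COLT}, 2018.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, 2017.
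\bibitem{LW} N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{LPST} Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
\bibitem{Naz} F. Nazarov. On the maximal perimeter of a convex set in $\RR^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.
\bibitem{NPT} R. Nozawa, P.-L. Poirion, A. Takeda. Zeroth-order random subspace algorithm for non-smooth convex optimization. arXiv:2401.13944.
\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, September 2026.
\bibitem{OV} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{PW} M. Pilanci, M. Wainwright. Iterative Hessian sketch. \emph{JMLR} 17, 2016.
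\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{Pis2} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{SL} R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{Sid} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{JASA} 62, 1967.
\bibitem{SS} M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7, 1999.
\bibitem{Tro} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{YGC} B. Yuan, W. Guo, Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
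\bibitem{ZMJYZ} L. Zhang, M. Mahdavi, R. Jin, T. Yang, S. Zhu. Recovering the optimal solution by dual random projection. \emph{COLT}, 2013.
\bibitem{ZS} H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\appendix

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

The example is a Gaussian restricted, smoothly, to a random polytope of the kind used in~\cite{Naz}. The argument is a union bound over the facets that the algorithm has seen, as in sample compression~\cite{LW}. Auxiliary symbols are local to each appendix.

Put $\ell=\log(Nd)$, $n=(Nd)^8$, $\omega=n^{-7}$ and $k=c_1d/\ell^2$, where $c_1$ is a small constant. We take the constant in the theorem small enough that $\delta d\le k$. Define $t$ by $\PP(|\xi_1|>t)=k/n$. Then $c\ell\le t^2\le C\ell$. Hence multiplying $t$ by $1+O(1/\ell)$ changes this tail probability by a bounded factor. Below, $o(1)$ refers to $d\to\infty$.

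For $j\le n$, draw independently $a_j\sim\mathcal N(0,I/d)$ and $b_j$ uniform in $[t,t+t/\ell]$. Put $v_j(x)=|\ip{a_j}{x}|-b_j$ and
\[
\phi(x)=\max_{\|u\|_1\le1}\sum_{j}\Big(u_j\ip{a_j}{x}-|u_j|b_j-\frac\omega2u_j^2\Big),\qquad f(x)=\frac{|x|^2}2+n\phi(x).
\]
The function $\phi$ is convex and nonnegative. It vanishes where all $v_j\le0$, and $\phi\ge\max_jv_j-\omega/2$. The maximizer satisfies $|u_j|=(v_j-\vartheta)_+/\omega\le1$ for a multiplier $\vartheta\ge0$, and $\nabla\phi=\sum_ju_ja_j$. So $\phi(x)$ and $\nabla\phi(x)$ can be computed from any set of indices containing all $j$ with $v_j(x)\ge\max_iv_i(x)-\omega$.

With probability at least $1-ne^{-d/(2\ell^2)}=1-o(1)$, all $|a_j|\le1+1/\ell$. We then call $f$ \emph{valid}. A valid $f$ satisfies Assumption~\ref{as} with $\kappa=1+4n^2/\omega$.

Put $t'=t+2t/\ell$. Call a tuple $(x^1,\dots,x^N)$ \emph{spread} if there is a set $\mathcal T$ of $\lceil N/2\rceil$ indices such that
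\begin{itemize}
\item[(a)] $\big||x^i|^2-d\big|\le d/\ell$ for $i\in\mathcal T$, and $|\ip{x^i}{x^{i'}}|\le d/2$ for distinct $i,i'\in\mathcal T$;
\item[(b)] $|\ip{a_j}{x^i}|\le t'$ for all $j$ and all $i\in\mathcal T$.
\end{itemize}

\textbf{First step: accurate samples are spread.}
Fix a valid $f$ and let $\mathsf g$ be the standard Gaussian measure. By \v{S}id\'ak's inequality~\cite{Sid}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\EE_{\mathsf g}e^{-n\phi}\ge(1-Ck/n)^n\ge e^{-Ck}$, and
\[
\KL(\mathcal Q\|\mathsf g^{\otimes N})+n\sum_i\EE_{\mathcal Q}\phi(x^i)=\KL(\mathcal Q\|p^{\otimes N})-N\log\EE_{\mathsf g}e^{-n\phi}\le CNk .
\]
A point violating (b) has $\phi\ge c/\ell$. So with $\mathcal Q$-probability $1-o(1)$, no point violates (b).

Call $i$ bad if $x^i$ violates the norm condition in (a), or if $|\ip{x^i}{x^{i'}}|>d/2$ for an earlier $x^{i'}$ that satisfies the norm condition. Under $\mathsf g^{\otimes N}$, given the earlier points, this has probability at most $2e^{-d/(8\ell^2)}+2Ne^{-d/16}\le e^{-cd/\ell^2}$. The event $E$ that more than $N/2$ indices are bad therefore has $\mathsf g^{\otimes N}(E)\le e^{-cNd/\ell^2}$. By data processing,
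\[
\mathcal Q(E)\le\frac{CNk+\log2}{cNd/\ell^2}\le\frac14
\]
if $c_1$ is small. Hence $\mathcal Q$ gives probability at least $1/2$ to spread tuples. The algorithm therefore outputs a spread tuple with probability at least $1/4$.

\textbf{Second step: few queries reveal few facets.}
Fix the coins of the algorithm and let $f$ be random. Put $q=\lfloor c_2Nk/\ell\rfloor\ge1$, with $c_2$ small. Consider the first $q$ queries $z_1,\dots,z_q$, adding dummy queries if the algorithm stops earlier.

At query $r$, reveal $(a_j,b_j)$ for $j\in I_r$. Here $I_r$ consists of the unrevealed indices whose value $v_j(z_r)$ is within $\omega$ of the largest value among unrevealed indices. The data revealed so far determine the answer to the query.

For a fixed sequence $\mathbf I=(I_1,\dots,I_q)$ of disjoint sets, simulate the algorithm by answering query $r$ with the indices in $I_1\cup\dots\cup I_r$ only. The simulated $z_r$ depends only on the data in $I_1,\dots,I_{r-1}$. If $\mathbf I$ is the true sequence, the simulation agrees with the true run.

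There are at most $(qn)^s\le n^{2s}$ sequences of total size $s$. For $\mathbf I$ to be the true sequence, the values $v_j(z_r)$, $j\in I_r$, must lie within $\omega$ of each other. Condition on the earlier sets, on the $a_j$ with $j\in I_r$, and on one of the corresponding $b_j$. Each remaining $b_j$ must then fall in a given interval of length $2\omega$, which has probability at most $n^{-6}$. So $\mathbf I$ is the true sequence with probability at most $n^{-6(s-q)}$. It follows that at least $2q$ indices are revealed with probability at most $\sum_{s\ge2q}n^{6q-4s}=o(1)$.

\textbf{Third step: few facets do not give a spread tuple.}
Fix $\mathbf I$ of total size less than $2q$, and fix $\mathcal T$. The simulated outputs are independent of the remaining vectors $a_j$, of which there are at least $n/2$. Suppose that the outputs satisfy (a), and let $a$ be one of these vectors.

For $i\in\mathcal T$ we have $\PP(|\ip{a}{x^i}|>t')\ge ck/n$. If this event occurs for both $i$ and $i'$, then $|\ip{a}{x^i\pm x^{i'}}|>2t$ for one choice of sign. The variance of $\ip{a}{x^i\pm x^{i'}}$ is at most $3.2$, so this has probability at most
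\[
4e^{-5t^2/8}\le C(tk/n)^{5/4}=o\big(k/(nN)\big).
\]
By the Bonferroni inequality, $a$ violates (b) for some $i\in\mathcal T$ with probability at least $cNk/n$. Hence (a) and (b) both hold with probability at most $e^{-cNk}$.

A union bound over $\mathbf I$ and $\mathcal T$ gives $n^{4q}2^Ne^{-cNk}=o(1)$ if $c_2$ is small. So the algorithm outputs a spread tuple within $q$ queries with probability $o(1)$. By the first step, there is a valid $f$ on which it makes more than $q$ queries with probability at least $1/5$. \qed

\section{Proof of convergence of the proximal step (Theorem~\ref{thm:prox})}\label{app:prox}

\begin{lemma}\label{lem:sketch}
Let $S$ be an $s$-sketch and $F_S(z)=F(x+Sz)$. Then $\EE w(F_S)^2\le w(F)^2$. Moreover, there is $Z=Z(S)\ge0$ with $\EE Z^2\le Cw(F)^2/s$ such that
\begin{equation}\label{eq:lowM}
|\Delta|\le2|S^\top\Delta|+Z\qquad\text{for all }\Delta\in\cD(F).
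\end{equation}
If $s=n$ we may take $Z=0$.
\end{lemma}

\begin{proof}
We have $\cD(F_S)\subset S^\top\cD(F)$. For a standard Gaussian $\xi\in\RR^s$, the vector $S\xi$ is rotation invariant with $\EE|S\xi|^2=n$. So a $2$-homogeneous function has the same mean at $S\xi$ as at a standard Gaussian in $\RR^n$. This proves the first claim.

Let $Z_0$ be the left side of~\eqref{eq:dev} for $\cD=\cD(F)$. Then $\EE Z_0^2\le Cw(F)^2$. In the polar decomposition $\Gamma=UR$, the factor $U$ is uniform and independent of $R$, and $\EE\|R\|\le2\sqrt n$. For every $\Delta\in\cD(F)$,
\[
\sqrt s\,|\Delta|\le\|R\|\,|U^\top\Delta|+Z_0 .
\]
Average over $R$ and put $Z=\EE[Z_0\mid U]/\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Take $\theta\le1/33$, so that $\gamma\le\lambda/4$. An inner call has dimension $s$, step $\gamma$ and smoothness $Ln/s$. The product of dimension, step and smoothness therefore never increases, and $2^{-J}\lambda L\le1$ in every call.

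We prove by induction on $j$ that the residual of $\Solve_j$ has mean square at most $4w^2/A^j$, where $w$ is the width of its input function. For $j=0$ the residual is $\nabla F(x)-\hg F(y)$, which has norm at most $w+\tau\le2w$. Now let $j\ge1$.

\textbf{First step: the error of $\Locate_j$.}
Let $x^*$ be the proximal point and $g^*=\nabla F(x^*)$, so that $x^*=y-\lambda g^*$. In one iteration put
\[
D=g-g^*,\qquad \Delta=\nabla F(x+Sz)-g^*\in\cD(F).
\]
Then $x-x^*=-\lambda D$. The residual of the inner call is $e=S^\top(\Delta-D)+z/\gamma$. Monotonicity of $\nabla F$ gives $\ip{\Delta}{Sz-\lambda D}\ge0$, and so
\[
\lambda\ip{\Delta}{D}\le\gamma\ip{S^\top\Delta}{e+S^\top D-S^\top\Delta}\le\frac\gamma2\big(|e+S^\top D|^2-|S^\top\Delta|^2\big).
\]
By~\eqref{eq:lowM}, $|\Delta|^2\le8|S^\top\Delta|^2+2Z^2$. This holds although $\Delta$ depends on $S$. Since $\theta(1-\theta)\gamma/\lambda=8\theta^2$, the terms in $|S^\top\Delta|^2$ cancel when we expand the square:
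\[
|(1-\theta)D+\theta\Delta|^2\le(1-\theta)^2|D|^2+16\theta^2\big(|S^\top D|^2+|e|^2\big)+2\theta^2Z^2 .
\]

Condition on the past. Then $\EE|S^\top D|^2=|D|^2$. By the induction hypothesis and Lemma~\ref{lem:sketch}, both $\EE|e|^2$ and $\EE Z^2$ are at most $Cw^2/A^{j-1}$. Also $(1-\theta)^2+16\theta^2\le1-\theta$.

The next error $D^+$ differs from $(1-\theta)D+\theta\Delta$ by at most $\theta\tau$. Young's inequality with weight $\theta/2$ gives
\[
\EE|D^+|^2\le(1-\theta/2)\,\EE|D|^2+C\theta^2w^2/A^{j-1}+3\theta\tau^2 .
\]
Initially $|D|\le2w$. By the choice of $T$ and $\tau$, the output of $\Locate_j$ satisfies
\begin{equation}\label{eq:loc}
\|x-x^*\|_{L^2}\le\lambda\epsilon,\qquad\text{where }\epsilon^2=C\theta w^2/A^{j-1}.
\end{equation}

\textbf{Second step: the residual of $\Solve_j$.}
Put $\lambda_k=2^{-k}\lambda$ and $\Phi_k(x)=F(x)+|x-y_k|^2/(2\lambda_k)$, with minimizer $x_k^*$. Up to an additive constant,
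\[
\Phi_{k+1}(x)=\Phi_k(x)+|x-x_k|^2/(2\lambda_k).
\]
Comparing the values of $\Phi_{k+1}$ at $x_{k+1}^*$ and $x_k^*$ gives $|x_{k+1}^*-x_k|\le|x_k^*-x_k|$. By~\eqref{eq:loc}, $\|x_{k+1}-x_k\|_{L^2}\le\frac32\lambda_k\epsilon$. Summing, $\|x_J-x_k\|_{L^2}\le3\lambda_k\epsilon$. Moreover, $\|\nabla\Phi_J(x_J)\|_{L^2}\le(L+1/\lambda_J)\lambda_J\epsilon\le2\epsilon$. The residual is
\[
\nabla\Phi_0(x_J)=\nabla\Phi_J(x_J)-\sum_{k<J}\frac{x_J-x_k}{\lambda_k},
\]
so its $L^2$ norm is at most $(3J+2)\epsilon$. If the constant in $\theta$ is small, then $(3J+2)^2\epsilon^2\le4w^2/A^j$. This closes the induction, and $A^\ell\ge m$.

\textbf{Third step: the cost.}
We have $\log A^\ell\le2\Lambda_0$, and hence $(J+1)(T+1)\le AP$ with $P=C\Lambda_0^4$. Let $N_j(n)$ be the largest number of finite differences used by $\Solve_j$ in dimension at most $n$. Then $N_0(n)=n$ and
\[
N_j(n)\le AP\big(n+N_{j-1}(A^{j-1})\big).
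\]
By induction, $N_j(A^j)\le(2P)^jA^{j+1}$. Therefore $N_\ell(n)\le(2P)^\ell A(n+A^\ell)$. The claim follows from $A\le2m^{1/\ell}$.
\end{proof}

We also record where the queries lie. If $F$ is $G$-Lipschitz with $G\ge1$, then all points at which $\Solve_j$ takes derivatives, and its output, are within $8n\lambda G$ of $y$. Indeed, $|g|\le2G$ throughout, so $|x-y|\le4\lambda G$. An inner function is $G'$-Lipschitz with $G'=G\sqrt{n/s}$, and its center has norm at most $2\gamma G'$. By induction its points have norm at most $10s\gamma G'$. Their images under $S$ have norm at most $10n\gamma G\le4n\lambda G$.

\section{Proof of convergence of RRS-LMC (Theorem~\ref{thm:iso})}\label{app:iso}

We need two lemmas. The first relates $F$ to $\bar f$. The second bounds the error of the Langevin iteration in terms of the width alone.

\begin{lemma}\label{lem:trunc}
The function $F$ in~\eqref{eq:F} has the following properties.
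\begin{itemize}
\item[(i)] It is convex, its gradient is $\kappa\|Q\|^2$-Lipschitz, $0\le F\le\bar f$, and $0\le H(v)\le\bar f(v)+B$.
\item[(ii)] If $F(x)\le B$, then $\bar f(x/2)\le(F(x)+B)/2$.
\item[(iii)] For $\eta\le1$, $O(\log(2+\bar f(x)/\eta))$ evaluations of $f$ give $\Pi(x)$ exactly and $F(x)$ up to error $\eta$.
\item[(iv)] If $X$ has finite second moment and entropy, the law $q$ of $b+Q\Pi(X)$ satisfies $\KL(q\|p)\le\cE_F(X)-\cE_*+3$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\varphi_x(t)$ is jointly convex in $(x,t)$ and coercive in $t$. So $F$ is convex and the minimum is attained. For an optimal $t$, put $u=x/t$ and $g=\nabla\bar f(u)$. Then
\[
F(x+v)\le\varphi_{x+v}(t)\le F(x)+\ip gv+\kappa\|Q\|^2|v|^2/2 .
\]
For a convex function this implies $\nabla F(x)=g$ and the stated smoothness. Optimality of $t$ gives $\varphi_x'(t)=\bar f(u)-\ip gu+B\ge0$. Hence $\bar f(v)\ge\bar f(u)+\ip{g}{v-u}\ge\ip gv-B$. The bounds $0\le F\le\bar f$ are immediate. They show that $F$ attains its minimum, so $H\ge0$.

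(ii) Here the optimal $t$ is at most $2$. Convexity gives $\bar f(x/2)\le\frac t2\bar f(u)+(1-\frac t2)\bar f(0)\le(F(x)+B)/2$.

(iii) By convexity of $\bar f$, $\varphi_x'\le\bar f(0)+B\le2B$ everywhere. A minimizer lies in $[1,1+\bar f(x)/B]$, and $0\le\varphi_x\le3\bar f(x)$ there. Use ternary search for $F$, and binary search on a convex sequence for $K$.

(iv) Since $\varphi_x'\le2B$ and the grid has spacing $1/B$,
\[
\bar f(\Pi(x))+K(x)\le\varphi_x(1+K(x)/B)\le F(x)+2 .
\]
Write $K=K(X)$. Comparison with a geometric law gives $\Ent(K)\le\frac12\EE K+1$. Given $K$, the map $\Pi$ is a dilation. Since $B\ge2d$,
\[
\Ent(\Pi(X))\ge\Ent(X\mid K)-d\,\EE\log(1+K/B)\ge\Ent(X)-\EE K-1 .
\]
So $\cE_{\bar f}(\Pi(X))\le\cE_F(X)+3$. Finally, $\KL(q\|p)=\cE_{\bar f}(\Pi(X))-\cE_*$.
\end{proof}

\begin{lemma}\label{lem:lmc}
Let $F:\RR^n\to\RR$ be convex and differentiable, and suppose that it attains its minimum. Let $\bar w\ge\max\{w(F),n\}$ and $h\le1$. Run the iteration of Algorithm~\ref{alg:lmc} with gradient error $\tau\le h/M$, using any solver whose residuals $e^k$ satisfy $\EE|e^k|^2\le n$. Then for every law $\nu$ with finite second moment and entropy,
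\[
\cE_F(X)\le\cE_F(\nu)+\frac{\EE_\nu|x-y^0|^2}{Mh}+C\sqrt h\,\bar w .
\]
\end{lemma}

\begin{proof}
Put $r^2=\EE_\nu|x-y^0|^2$, $g=\nabla F(x^k)$ and $u^k=y^k-hg=x^k-he^k$. For every $z$,
\begin{align*}
|u^k-z|^2&=|y^k-z|^2-2h\ip{g}{x^k-z}+h^2|e^k|^2-|x^k-y^k|^2\\
&\le|y^k-z|^2-2h\big(F(x^k)-F(z)\big)+h^2|e^k|^2 .
\end{align*}
Let $z\sim\nu$ be optimally coupled with $y^k$. Since $F$ is $\bar w$-Lipschitz, $\|u^k-z\|_{L^2}\le r+4M\bar w$. The point $y^k-h\hg F(x^k)$ is within $h\tau$ of $u^k$. Take expectations and apply~\eqref{eq:evi}:
\begin{align*}
2h\big[\EE F(x^k)-\Ent(y^{k+1})-\cE_F(\nu)\big]\le{}& W_2^2(y^k,\nu)-W_2^2(y^{k+1},\nu)\\
&+h^2n+2h\tau(r+4M\bar w)+h^2\tau^2 .
\end{align*}
Sum over $k$ and divide by $2Mh$. Using $\tau\le h/M$ and $\tau r\le r^2/(2Mh)+Mh\tau^2/2$, we obtain
\[
\frac1M\sum_k\big[\EE F(x^k)-\Ent(y^{k+1})\big]\le\cE_F(\nu)+\frac{r^2}{Mh}+Ch\bar w .
\]

Put $X^k=x^k+\sqrt{2h}\,\xi^k$. By~\eqref{eq:w}, $\EE F(X^k)\le\EE F(x^k)+\sqrt{2h}\,\bar w$. Also $\|X^k-y^{k+1}\|_{L^2}\le2h\sqrt n$, so~\eqref{eq:hwi} gives $\Ent(y^{k+1})\le\Ent(X^k)+\sqrt{2h}\,n$. The law of $X$ is the average of the laws of the $X^k$, and convexity of $\cE_F$ completes the proof.
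\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $Y\sim\bar p$ have mean $a$. The first and second moments of a one-dimensional log-concave law are comparable. So there is an absolute $c_0>0$ such that $\EE\ip{g}{Y-a}_+\ge2c_0|g|$ for all $g$. Since $|a|\le c_0$,
\begin{equation}\label{eq:c0}
\EE\ip gY_+\ge c_0|g| .
\end{equation}
For $g=\nabla\bar f(0)$ we have $\ip gY_+\le\bar f(Y)$. By~\eqref{eq:mom} and~\eqref{eq:c0}, $c_0|g|\le d$. Hence $\bar f(0)\le\EE\bar f(Y)-\ip ga\le2d$, and the level $B=2d$ is allowed.

By Lemma~\ref{lem:trunc}(i), $\EE H(Y)\le3d$. With~\eqref{eq:c0}, every gradient $g$ of $F$ satisfies $c_0|g|\le3d$. Thus $H(-a)\le3d$ and $\EE H(Y-a)\le6d$. Apply~\eqref{eq:BK} to the isotropic image of $Y-a$, and then~\eqref{eq:cmp}. This gives $\EE H(\xi)\le Cd\log d$, so $w(F)\le\bar w$ by~\eqref{eq:w}.

Theorem~\ref{thm:prox} now gives $\EE|e^k|^2\le d$. Since $F\le\bar f$, we have $\cE_F(\bar p)\le\cE_*$. Lemma~\ref{lem:lmc} with $\nu=\bar p$ and Lemma~\ref{lem:trunc}(iv) yield
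\[
\KL(q\|p)\le\frac{3d}{Mh}+C\sqrt h\,d\log d+3\le\delta d .
\]

There are $M=O(\delta^{-3}\log^2d)$ steps, each with $\widehat O(d)$ finite differences of $F$. By~\eqref{eq:mom}, $\|Q\|^2\le4d$. So a difference step and an evaluation error of size $e^{-O(\Lambda)}$ give gradient error $\tau$. The queries of step $k$ lie within $O(d\bar w)$ of $y^k$, and $\EE|y^k|\le e^{O(\Lambda)}$. By Lemma~\ref{lem:trunc}(iii), each finite difference costs $O(\Lambda)$ evaluations of $f$ in expectation.
\end{proof}

\section{Proof of convergence for general targets (Theorem~\ref{thm:main})}\label{app:main}

We grow a Gaussian on which $f$ is small on average, increasing its determinant as long as we can. This follows the classical construction of the $\ell$-position by determinant maximization and projection on the first Gaussian chaos~\cite{Pis2}. When no further increase is found, the target is nearly confined to a ball of moderate radius. We then find a center for this ball.

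Fix, in this order,
\[
\beta=\frac{\delta}{\Lambda^2},\quad B=\frac{8d}\beta,\quad\alpha=\frac\beta{32},\quad u=C\sqrt\Lambda,\quad\rho=\frac{2u}\alpha,\quad R=C\rho^2\sqrt\Lambda,\quad\epsilon=\frac cR .
\]
A quantity is \emph{moderate} if it is at most $(\Lambda/\delta)^{O(1)}$. A procedure is \emph{affordable} if its cost is $\widehat O(d^2\delta^{-O(1)})$. As in Appendix~\ref{app:iso}, a sufficiently accurate evaluation of $F$ costs $O(\Lambda)$ evaluations of $f$.

Each randomized subroutine below is made to fail with probability at most $e^{-C\Lambda}$, with $C$ large. In the analysis we replace the output of a failed call by an exact answer. This changes the outcome with total probability at most $1/20$.

We use the following result of~\cite{LSV}. A convex function on a ball in $\RR^n$ can be minimized, up to $\eta$ times its range and with constant probability, in polynomial time from $n^2\log^{O(1)}(n/\eta)$ evaluations of polynomial precision. Repetition reduces the failure probability.

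Call a frame \emph{admissible} if $\EE\bar f(\xi)\le B$. Jensen's inequality, Lemma~\ref{lem:trunc}(i), \eqref{eq:w} and $f(x)\ge|x|^2/2$ then give
\begin{equation}\label{eq:adm}
\bar f(0)\le B,\qquad\EE H(\xi)\le2B,\qquad w(F)\le CB,\qquad|b|^2+\tr QQ^\top\le2B .
\end{equation}
In the five lemmas below, the frame is admissible and $\|Q^{-1}\|\le e^{O(\Lambda)}$. In~\eqref{eq:F} the optimal $t$ is at most $1+F(x)/B$, and $\bar f(x/t)\le F(x)$. Hence
\begin{equation}\label{eq:coer}
|x|\le e^{O(\Lambda)}(1+F(x))^2 .
\end{equation}

For $r>0$ define a local Gaussian width, as in~\cite{Cha}, by
\[
\psi_r(y)=\EE\max_v\big\{\ip\xi v-|v|^2/2-\beta F(y+rv)\big\}.
\]
The maximizer $V=V(\xi)$ is the proximal point of $(\beta F(y+r\,\cdot\,),\xi,1)$. It is therefore $1$-Lipschitz, with a symmetric Jacobian $0\preceq\nabla V\preceq I$ almost everywhere. Put $a=\EE V$ and $\Theta=\EE V\xi^\top=\EE\nabla V$. Then
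\begin{equation}\label{eq:psi}
\psi_r(y)=\tr\Theta-\tfrac12\EE|V|^2-\beta\,\EE F(y+rV),\qquad\tr\Theta\le d .
\end{equation}

\subsection{Enlarging the frame}

\begin{lemma}\label{lem:search}
An affordable procedure either finds $y$ with $\psi_R(y)\ge\beta d$, or correctly reports that $\sup\psi_R\le3\beta d$.
\end{lemma}

\begin{proof}
If $\psi_R(y)\ge0$, then~\eqref{eq:psi} gives $F(y+Ra)\le d/\beta$ and $|a|^2\le2d$. By~\eqref{eq:coer}, it suffices to search a ball of radius $e^{O(\Lambda)}$. Draw $n=\lceil C\Lambda/\beta^2\rceil$ independent Gaussians $\xi_i$ and put
\[
G(y)=\min_{v_1,\dots,v_n}\Big(\sum_i\big[|\xi_i-v_i|^2+2\beta F(y+Rv_i)\big]\Big)^{1/2}.
\]
Then $\EE G(y)^2=n(d-2\psi_R(y))$. The function $G$ is $1$-Lipschitz in $(\xi_i)_i$. It depends only on the points $y/R+\xi_i$, so it is $\sqrt n$-Lipschitz in $y$. Gaussian concentration on a net of $e^{O(d\Lambda)}$ points gives, uniformly on the ball,
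\[
\big|G(y)/\sqrt n-\sqrt{d-2\psi_R(y)}\big|\le C\sqrt{d\Lambda/n}\le\beta\sqrt d/4 .
\]
Minimize $G^2/n$ over the ball to within $\beta d$. This is a convex program in $(y,v_1,\dots,v_n)$, so it is affordable by~\cite{LSV}. If the value found is at most $(1-4\beta)d$, its point $y$ has $\psi_R(y)\ge\beta d$. Otherwise $d-2\psi_R\ge(1-6\beta)d$ everywhere.
\end{proof}

Next we estimate $\Theta$ in operator norm. The error of the solver may concentrate in a few directions. We find these directions with a multilevel scheme in the style of~\cite{Gil}, and remove them.

\begin{lemma}\label{lem:est}
For $r=R$ and the point $y$ of Lemma~\ref{lem:search}, an affordable procedure finds $\hat a$, $\widehat\Theta$ and an orthogonal projection $P$ of corank at most $\beta d/2$ such that $|\hat a-a|\le\epsilon$ and $\|\widehat\Theta-P\Theta\|\le\epsilon$.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/(C\Lambda)$ and $n_l=4^l\lceil C\Lambda\rceil$. Let $l_*\ge0$ be the largest integer with $\sum_{l=1}^{l_*}n_l\le\beta d/2$. Then $c\beta d/\Lambda\le4^{l_*}\le d$.

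The function $\beta F(y+R\,\cdot\,)$ has width at most $CRd$. With step $1$, the distance to the proximal point is at most the norm of the residual. Apply Theorem~\ref{thm:prox} $O(\Lambda)$ times, and keep an output that is close to a majority of the outputs. For $0\le l\le l_*$ this gives $V_l(\xi)$ with
\[
|V_l-V|\le2^l\eta,\qquad\text{at cost }\widehat O(4^{-l}d^2\delta^{-O(1)}).
\]

For $1\le l\le l_*$ put $\Delta_l=V_{l-1}(\xi)-V_l(\xi)$, so that $|\Delta_l|\le2^{l+1}\eta$. Draw $n_l$ independent copies of $\Delta_l$. Let $P$ project on the orthogonal complement of all these copies.

Let $\Sigma_l=\EE\Delta_l\Delta_l^\top$, and let $\widehat\Sigma_l$ be its empirical version. The positive matrices
\[
(\Sigma_l+\eta^2I)^{-1/2}(\Delta_l\Delta_l^\top+\eta^2I)(\Sigma_l+\eta^2I)^{-1/2}
\]
have mean $I$ and norm at most $5\cdot4^l$. By the matrix Chernoff bound~\cite{Tro}, their empirical mean is at least $I/2$. This says $\Sigma_l\preceq2\widehat\Sigma_l+\eta^2I$, and so $P\Sigma_lP\preceq\eta^2I$. By telescoping, $E=V_{l_*}-V$ satisfies, for all unit vectors $v$,
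\begin{equation}\label{eq:PE}
\|\ip{v}{PE}\|_{L^2}\le(l_*+1)\eta,\qquad\text{and hence}\qquad\|\EE\,PE\,\xi^\top\|\le(l_*+1)\eta .
\end{equation}

Put $n=\lceil Cd\Lambda^2/\eta^2\rceil$, and note that $|V_{l_*}-a|\le|\xi|+2\sqrt d$. Let $\hat a$ be the empirical mean of $n$ copies of $V_{l_*}$, plus the empirical means of the $\Delta_l$. By Hoeffding's inequality for vectors with sub-Gaussian norm, each empirical mean has error at most $\eta$. Thus $|\hat a-a|\le(l_*+2)\eta\le\epsilon$.

Now fix $P$ and $\hat a$, and put $Y=P(V_{l_*}-\hat a)$. The Gaussian Poincar\'e inequality gives $\mathrm{Cov}(V)\preceq I$. With~\eqref{eq:PE}, this gives $\|\EE YY^\top\|\le C$. Let $\widehat\Theta$ be the empirical mean of $n$ fresh copies of $Y\xi^\top$.

Truncation to $|\xi|^2\le Cd\Lambda$ changes the sample only with negligible probability, and changes the mean by less than $\eta/2$. After truncation, the norm and the matrix variance of $Y\xi^\top$ are at most $Cd\Lambda$. The matrix Bernstein inequality~\cite{Tro} gives $\|\widehat\Theta-\EE Y\xi^\top\|\le\eta$. Since $\EE Y\xi^\top=P\Theta+\EE\,PE\,\xi^\top$, the claim follows from~\eqref{eq:PE}. Each of the $O(\Lambda)$ batches of samples is affordable.
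\end{proof}

\begin{lemma}\label{lem:grow}
If Lemma~\ref{lem:search} returns a point $y$, an affordable procedure finds an admissible frame $(b',Q')$ with
\[
\log|\det Q'|\ge\log|\det Q|+\beta d/16,\qquad\|Q'^{-1}\|\le\|Q^{-1}\|/(1-\alpha).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:psi}, $\tr\Theta\ge\beta d$ and $\EE F(y+RV)\le d/\beta=B/8$. We use Pisier's inequality~\cite{Pis}: if $\Psi$ is convex and $G$ is a Lipschitz vector-valued map with $\EE G(\xi)=0$, then
\begin{equation}\label{eq:pis}
\EE\Psi(G(\xi))\le\EE\Psi\Big(\frac\pi2\sum_i\xi_i'\,\partial_iG(\xi)\Big),
\end{equation}
where $\xi'$ is an independent standard Gaussian.

\textbf{First step: linearization.}
Put $t=\rho/R\le1/2$ and
\[
V_t(\xi)=\EE_{\xi'}V(t\xi+\sqrt{1-t^2}\,\xi'),\qquad\Theta_t(\xi)=\EE_{\xi'}\nabla V(t\xi+\sqrt{1-t^2}\,\xi').
\]
Then $\nabla V_t=t\Theta_t$ and $\EE\Theta_t=\Theta$. By Jensen's inequality, $\EE F(y+RV_t)\le B/8$.

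Integration by parts gives $\partial_i\Theta_t=t(1-t^2)^{-1/2}\,\EE_{\xi'}[\xi_i'\nabla V]$. Bessel's inequality then gives $\sum_i(\partial_i\Theta_t)^2\preceq2t^2I$. For symmetric matrices, $\EE\|\sum_i\xi_i'A_i\|\le\sqrt{2\log(2d)}\,\|\sum_iA_i^2\|^{1/2}$~\cite{Tro}. So~\eqref{eq:pis} yields $\EE\|\Theta_t-\Theta\|\le Ct\sqrt\Lambda$.

The map $G=a+t\Theta\xi-V_t$ has mean zero and Jacobian $t(\Theta-\Theta_t)$. By~\eqref{eq:pis}, \eqref{eq:cmp} and~\eqref{eq:adm}, $\EE H(G)\le Ct^2\sqrt\Lambda\,B$. Therefore
\[
\EE F(y+Ra+\rho\Theta\xi)\le B/8+R\,\EE H(G)\le B/8+CB\rho^2\sqrt\Lambda/R .
\]

\textbf{Second step: inserting the estimates.}
By~\eqref{eq:cmp}, the last bound also holds with $\Theta P$ in place of $\Theta$. Put $\hat y=y+R\hat a$ and $D=(\widehat\Theta^\top\widehat\Theta)^{1/2}$. The vector $D\xi$ has the law of $\widehat\Theta^\top\xi=\Theta P\xi+(\widehat\Theta-P\Theta)^\top\xi$. By Lemma~\ref{lem:est}, \eqref{eq:cmp} and~\eqref{eq:adm},
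\[
\EE F(\hat y+\rho D\xi)\le B/8+CB\big(\rho^2\sqrt\Lambda/R+R\epsilon\big)\le B/4 .
\]
Also $\|D\|\le2$ and $\tr D\ge\tr\widehat\Theta\ge\tr\Theta-\beta d/2-\epsilon d\ge\beta d/4$.

\textbf{Third step: returning to $\bar f$.}
The convex set $\mathcal A=\{v:F(\hat y+\rho Dv)\le B\}$ has Gaussian measure at least $3/4$. So it contains the centered ball of radius $1/2$, and $u\mathcal A$ contains the $(u-1)/2$-neighborhood of $\mathcal A$. Put $X=\hat y+\rho D\xi/u$. Gaussian concentration gives $\PP(F(X)>B)\le e^{-(u-1)^2/8}$.

By~\eqref{eq:cmp}, $\EE F(X)\le B/4$ and $F(\hat y)\le B/4$. By~\eqref{eq:coer} and $f(x)\le\kappa|x|^2/2$, we have $\|\bar f(X/2)\|_{L^2}\le e^{O(\Lambda)}$. Lemma~\ref{lem:trunc}(ii) and the Cauchy--Schwarz inequality now give
\[
\EE\bar f(X/2)\le B/8+B/2+1\le B .
\]
By convexity, $\bar f$ also has mean at most $B$ at
\[
(1-\alpha)\xi+\alpha X/2=\alpha\hat y/2+\big((1-\alpha)I+D\big)\xi .
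\]
So $b'=b+\alpha Q\hat y/2$ and $Q'=Q((1-\alpha)I+D)$ form an admissible frame. The bound on $Q'^{-1}$ holds because $D\succeq0$. Since $\log(1+x)\ge x/2$ on $[0,2]$,
\[
\log\det\big((1-\alpha)I+D\big)\ge-2\alpha d+\tfrac12\tr D\ge\beta d/16 .\qedhere
\]
\end{proof}

\subsection{Finding a starting point}

\begin{lemma}\label{lem:local}
If $\sup\psi_R\le3\beta d$, there are a law $\nu$ and a point $y_*$ with $\cE_F(\nu)\le\cE_*+C\beta\Lambda d$ and $\EE_\nu|x-y_*|^2\le3R^2d$.
\end{lemma}

\begin{proof}
Let $r\ge R$, and let $x_0$ minimize $F$. For $y'=x_0+(R/r)(y-x_0)$, convexity gives $F(y'+Rv)\le F(y+rv)$ for all $v$. Hence $\psi_r(y)\le\psi_R(y')\le3\beta d$.

Let $X\sim\bar p$, and let $V$ be the maximizer in the definition of $\psi_r(X)$. Then $X+rV$ is the proximal point of $(F,X+r\xi,\beta r^2)$, so it is a function of $X+r\xi$. By strong concavity, the maximum exceeds the value at $v=0$ by at least $|V|^2/2$. Thus
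\[
\EE|V|^2\le2\,\EE\big[\psi_r(X)+\beta F(X)\big]\le8\beta d .
\]
The least mean square error $\mathrm{mmse}(r)$ for estimating $X$ from $X+r\xi$ is therefore at most $8\beta dr^2$. It is also at most $\EE|X|^2\le e^{O(\Lambda)}$. By the I-MMSE identity~\cite{GSV}, the mutual information satisfies
\[
I(X;X+R\xi)=\int_R^\infty\mathrm{mmse}(r)\,\frac{\mathrm dr}{r^3}\le C\beta\Lambda d .
\]

Consider the conditional law of $X$ given $X+R\xi=y_*$. On average over $y_*$, its relative entropy to $\bar p$ equals this mutual information, and its second moment about $y_*$ equals $R^2d$. By Markov's inequality, some $y_*$ has both at most three times their averages. Finally, $\cE_F(\nu)\le\cE_*+\KL(\nu\|\bar p)$.
\end{proof}

The point $y_*$ may be very far from the origin. To find a substitute, we run several particles that share an exactly optimized center.

\begin{lemma}\label{lem:center}
If $\sup\psi_R\le3\beta d$, an affordable procedure returns a random point $Y$ for which there are laws $\nu_Y$ such that $\EE\,\cE_F(\nu_Y)\le\cE_*+C\beta\Lambda d+1$ and $d^{-1}\EE\,\EE_{\nu_Y}|x-Y|^2$ is moderate.
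\end{lemma}

\begin{proof}
Put $n=\lceil1/\beta\rceil$ and
\[
U(x_1,\dots,x_n)=\min_y\sum_iF(y+x_i).
\]
As in Lemma~\ref{lem:trunc}(i), $U$ is convex and smooth, and its gradient is $(\nabla F(y+x_i))_i$ for an optimal $y$. So $w(U)\le n\,w(F)$. Also $U(0)=\min U=0$.

Run the Langevin iteration for $U$ on $\RR^{nd}$ from $y^0=0$. Compute each proximal point $x^k$ to accuracy $e^{-C\Lambda}$ by one joint convex program in $(y,x_1,\dots,x_n)$, and use $(y^k-x^k)/h$ as the approximate gradient. Each step is affordable by~\cite{LSV}.

Apply Lemma~\ref{lem:lmc}, comparing with the product of $n$ copies of the law $\nu$ of Lemma~\ref{lem:local}, each shifted by $-y_*$. For moderate $1/h$ and $M$, the result $X=(X_1,\dots,X_n)$ satisfies
\[
\cE_U(X)\le n\,\cE_F(\nu)+\beta nd .
\]
The proximal map of $U$ is nonexpansive and fixes $0$, so $\EE|X|^2\le CMnd$.

With one more convex program, find a point $Y$ on a grid of mesh $e^{-C\Lambda}$ such that $\sum_iF(Y+X_i)\le U(X)+1$. By~\eqref{eq:coer} and the Lipschitz bound on $U$, $\EE|Y|\le e^{O(\Lambda)}$. So the discrete variable $Y$ has $\Ent(Y)\le Cd\Lambda$, and
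\[
\sum_i\Ent(X_i\mid Y)\ge\Ent(X\mid Y)\ge\Ent(X)-Cd\Lambda .
\]
Let $\nu_Y$ be the average over $i$ of the conditional laws of $Y+X_i$ given $Y$. Then
\[
\EE\,\cE_F(\nu_Y)\le\frac{\cE_U(X)+1+Cd\Lambda}{n}\le\cE_*+C\beta\Lambda d+1,\qquad\EE\,\EE_{\nu_Y}|x-Y|^2=\frac{\EE|X|^2}n\le CMd .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from the admissible frame $(0,\kappa^{-1/2}I)$. Apply Lemmas~\ref{lem:search} and~\ref{lem:grow} repeatedly, until Lemma~\ref{lem:search} reports $\sup\psi_R\le3\beta d$.

By~\eqref{eq:adm}, $\log|\det Q|\le\frac d2\log(2B)$ for every admissible frame. So there are $O(\Lambda/\beta)$ rounds. Throughout, $\|Q^{-1}\|\le\sqrt\kappa\,(1-\alpha)^{-O(\Lambda/\beta)}=e^{O(\Lambda)}$, as the lemmas require. Then compute $Y$ by Lemma~\ref{lem:center}. The whole preprocessing is affordable.

Run Algorithm~\ref{alg:lmc} in the final frame, with $y^0=Y$ and $\bar w=CB$. Apply Lemma~\ref{lem:lmc} with $\nu_Y$, and then Lemma~\ref{lem:trunc}(iv). For moderate $1/h$ and $M$, the output law $q_Y$ satisfies
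\[
\EE\,\KL(q_Y\|p)\le C\beta\Lambda d+4=C\delta d/\Lambda+4\le\delta d/20 .
\]
The last step uses $d\ge\delta d\ge C$. By Markov's inequality, $\KL(q_Y\|p)\le\delta d$ with probability at least $19/20$. Allowing for failed subroutines leaves probability $9/10$.

Finally, $M$ and $m/d=4\bar w^2/d^2$ are moderate. By Theorem~\ref{thm:prox}, each run costs $\widehat O(d\,\delta^{-O(1)})$.
\end{proof}

\end{document}
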